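# A Short Stability Proof for Multi-Target Tracking on Cellular Sheaves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hanks, Nino, Bou Barcelo, Copeland, Dixon, and Fairbanks showed that a sheaf Laplacian controller drives heterogeneous agents exponentially into a neighborhood of the harmonic extension of the target states. This note gives a shorter proof. The nonlinearity is truncated outside a ball, and a single inequality, valid on the whole state space, shows that the truncation is never active. The error estimate, invariance, and completeness follow together, with no exit-time or continuation argument. The setting and constants are those of the original theorem, including trivial relative cohomology, bounded disturbances and model mismatch, targets defined for all time, and a time-uniform bound on increments of the agent drift. The gain condition is weaker and the set of initial errors is larger. An example shows that the drift bound, in terms of which the original theorem is stated, does not follow from smoothness alone.

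## I. Introduction

Cellular sheaves describe networks whose members have different state spaces and compare their states through linear maps (e.g., [2], [3]). Hanks et al. [1] used them to pose multi-target tracking as the pursuit of a moving harmonic extension. Their main result, [1, Theorem 1], states that under a gain condition the tracking error exists for all time and converges semi-globally and exponentially to a ball. Fallin et al. [4] later treated switching topologies under different hypotheses, including a single target with bounded position and velocity.

The difficulty in the theorem is a circularity. The Lyapunov inequality holds only while the error lies in a ball $\mathcal D$, and that same inequality is needed to keep the error in $\mathcal D$. The proof in [1], which is the only earlier proof of this theorem known to the author, takes a maximal solution and estimates it up to its exit time from $\mathcal D$. It then excludes an exit by contradiction and applies a continuation theorem. Related tracking results also localize in time (e.g., [5]). The textbook route to ultimate boundedness has similar stages, namely invariance of a sublevel set, comparison, and continuation (e.g., [6, Theorem 3.3 and Sections 4.8, 9.3]).

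### Contributions

This note removes the circularity by modifying the equation before solving it. Truncating a nonlinearity and checking afterwards that the truncation is inactive is a classical device, familiar from the method of lower and upper solutions (e.g., [7]). The model, the controller, the quadratic Lyapunov function, and the completion of the square are taken from [1]. The contributions are:

- A proof of [1, Theorem 1] that consists of one application of the Picard–Lindelöf theorem and one integration.
- From the same proof and under the same standing hypotheses, the original estimate for every initial error in $\mathcal D$, with a weaker gain condition.
- An example showing that the drift bound $\rho$ in the original statement must be read as a hypothesis.

No result of [1] is used.

## II. Preliminaries

Let $G=(V,E)$ be a finite simple graph, with an orientation fixed on each edge.

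**Definition 1.** A *cellular sheaf* $\mathcal F$ on $G$ consists of finite-dimensional inner product spaces $\mathcal F(i)$ and $\mathcal F(ij)$ for the vertices and edges, and a linear map $\mathcal F_{i\trianglelefteq ij}\colon\mathcal F(i)\to\mathcal F(ij)$ for each incidence.

For a subgraph $G'$, write $C^0(G';\mathcal F)$ for the orthogonal direct sum of its vertex spaces. The *coboundary* $\delta\colon C^0(G;\mathcal F)\to\bigoplus_{ij\in E}\mathcal F(ij)$ and the *sheaf Laplacian* are

$$
(\delta\mathbf x)_{ij}\triangleq\mathcal F_{i\trianglelefteq ij}x_i-\mathcal F_{j\trianglelefteq ij}x_j,\qquad L_{\mathcal F}\triangleq\delta^\top\delta .
$$

The *relative cohomology* $H^0(G,G';\mathcal F)$ is the space of elements of $\ker\delta$ that vanish on $G'$.

Two standard facts are used. First, the nearest-point projection onto a closed convex subset of Euclidean space is $1$-Lipschitz. The second is the following (e.g., [6, Theorems 3.1 and 3.2]).

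**Picard–Lindelöf theorem.** Let $h\colon\mathbb R^n\times[t_0,\infty)\to\mathbb R^n$ be continuous, and consider $\dot z=h(z,t)$, $z(t_0)=z_0$. If $h$ is Lipschitz in $z$ on each compact set, then solutions are unique. If $h$ is Lipschitz in $z$ on each strip $\mathbb R^n\times[t_0,T]$, then a solution exists on $[t_0,\infty)$.

The existence statement needs no continuation argument, because the Picard iterates converge uniformly on every $[t_0,T]$.

## III. Problem Formulation

The setting is that of [1], and the assumptions keep their numbers from there.

### A. System Dynamics

The vertex set is $V=V_q\sqcup V_p$, with $N\ge1$ controlled agents in $V_q$ and $M\ge1$ targets in $V_p$. For $t\ge t_0\ge0$, their states $q_i\in\mathbb R^{n_i}$ and $p_k\in\mathbb R^{n_k}$ obey

$$
\dot q_i=f_i(q_i,t)+g_i(q_i,t)u_i+\omega_i(t),\qquad i\in V_q,\tag{1}
$$

$$
\dot p_k=f_k(p_k,t)+\omega_k(t),\qquad k\in V_p.\tag{2}
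$$

**Assumption 1.** Each $f_i$, $i\in V$, is continuously differentiable.

**Assumption 2.** Each $g_i$ is continuous, has full row rank everywhere, and is bounded in $t$ for fixed $q_i$.

**Assumption 3.** Each $\omega_i$, $i\in V$, is continuous and satisfies $\|\omega_i(t)\|\le\overline\omega_i$ for a constant $\overline\omega_i>0$.

**Assumption 4.** Each right inverse $g_i^+\triangleq g_i^\top(g_ig_i^\top)^{-1}$ is continuous, and is bounded in $t$ for fixed $q_i$.

Stacking over $V_q$ gives $\mathbf q,f_q,\omega_q$, and stacking over $V_p$ gives $\mathbf p,f_p,\omega_p$.

### B. Communication Topology

The edges of $G$ represent communication and sensing, and $\mathcal F$ is a sheaf on $G$ with $\mathcal F(i)=\mathbb R^{n_i}$. Let $G_q$ and $G_p$ be the subgraphs induced by $V_q$ and $V_p$.

**Assumption 5.** The graph $G_q$ is connected, and every target has a neighbor in $V_q$.

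**Assumption 6.** $H^0(G,G_p;\mathcal F)=0$.

### C. Control Objective

As in [1], a target trajectory $\mathbf p\colon[t_0,\infty)\to C^0(G_p;\mathcal F)$ solving (2) is given. The agents are to follow its *harmonic extension*, the configuration $\mathbf q^*(t)$ for which $L_{\mathcal F}(\mathbf q^*(t),\mathbf p(t))$ vanishes on $V_q$.

## IV. Control Design

For a gain $k_1>0$, the decentralized controller of [1] is

$$
u_i=-k_1g_i^+\eta_i,\qquad \eta_i\triangleq\bigl(L_{\mathcal F}(\mathbf q,\mathbf p)\bigr)_i .\tag{3}
$$

Split $\delta=[\delta_q\ \ \delta_p]$ into agent and target columns, as in [4], and set $\mathcal H\triangleq\delta_q^\top\delta_q$ and $B\triangleq-\delta_q^\top\delta_p$. Then $\eta=\mathcal H\mathbf q-B\mathbf p$, so these are the matrices of the same names in [1]. Assumption 6 says that $\ker\delta_q=0$, so $\mathcal H$ is positive definite and $\mathbf q^*=\mathcal H^{-1}B\mathbf p$.

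The tracking error $\mathbf e\triangleq\mathbf q^*-\mathbf q$ satisfies $\eta=-\mathcal H\mathbf e$. Since $g_ig_i^+=I$, the closed loop (1), (3) is equivalent to

$$
\dot{\mathbf e}=-k_1\mathcal H\mathbf e+w(\mathbf e,t),\qquad \mathbf e(t_0)=\mathbf e_0,\tag{4}
$$

where

$$
w(\mathbf e,t)\triangleq\dot{\mathbf q}^*(t)-f_q(\mathbf q^*(t)-\mathbf e,t)-\omega_q(t).
$$

Both $w$ and $\partial w/\partial\mathbf e$ are continuous, by Assumptions 1 and 3.

**Assumption 7.** The mismatch $f_B\triangleq\mathcal H^{-1}Bf_p(\mathbf p,t)-f_q(\mathcal H^{-1}B\mathbf p,t)$ satisfies $\|f_B\|\le\overline f$ for a constant $\overline f$ and all $(\mathbf p,t)$.

## V. Stability Analysis

The theorem of [1] is stated in terms of a *drift bound*. This is a continuous, strictly increasing, unbounded function $\rho\colon[0,\infty)\to[0,\infty)$ such that, for all $\mathbf e$ and all $t\ge t_0$,

$$
\|f_q(\mathbf q^*(t),t)-f_q(\mathbf q^*(t)-\mathbf e,t)\|\le\rho(\|\mathbf e\|)\,\|\mathbf e\|.\tag{5}
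$$

Fix such a function (its existence is discussed in Section VI) and a rate $\lambda_V>0$. The constants of [1], with two abbreviations $c$ and $r$, are

$$
\overline\omega\triangleq\Bigl(1+\frac{\sigma_{\max}\{B\}}{\lambda_{\min}\{\mathcal H\}}\Bigr)\sqrt{\max\{N,M\}}\,\max_{i\in V}\overline\omega_i,\qquad c\triangleq\overline f+\overline\omega>0,
$$

$$
k_{\min}\triangleq\tfrac12k_1\lambda_{\min}\{\mathcal H\},\qquad \mu\triangleq\frac{c^2}{4k_{\min}},\qquad r\triangleq\sqrt{\frac{\mu}{\lambda_V}} .
$$

By (2), $w(0,t)=f_B+\mathcal H^{-1}B\omega_p-\omega_q$, which has norm at most $c$ by Assumptions 3 and 7. The left side of (5) equals $\|w(\mathbf e,t)-w(0,t)\|$. Hence

$$
\|w(\mathbf e,t)\|\le\rho(\|\mathbf e\|)\,\|\mathbf e\|+c.\tag{6}
$$

When $k_{\min}-\lambda_V\ge\rho(0)$, define $\chi$ by $\rho(\chi)=k_{\min}-\lambda_V$. Let $\mathcal U$, $\mathcal S$, and $\mathcal D$ be the subsets of $C^0(G_q;\mathcal F)$ on which the norm is at most $r$, $\chi-r$, and $\chi$, respectively.

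**Theorem 1.** *Let Assumptions 1–7 hold, let $\mathbf p$ solve (2) on $[t_0,\infty)$, and let $\rho$ be a drift bound.*

*(a) Suppose $k_{\min}\ge\rho(r)+\lambda_V$. For every $\mathbf e_0\in\mathcal D$, the closed loop (4) has a unique solution. It is complete, remains in $\mathcal D$, and satisfies, for all $t\ge t_0$,*

$$
\|\mathbf e(t)\|\le\sqrt{\mathrm e^{-2\lambda_V(t-t_0)}\|\mathbf e_0\|^2+\frac{\mu}{\lambda_V}\bigl(1-\mathrm e^{-2\lambda_V(t-t_0)}\bigr)} .\tag{7}
$$

*In particular, $\operatorname{dist}(\mathbf e(t),\mathcal U)\le\mathrm e^{-\lambda_V(t-t_0)}\|\mathbf e_0\|$, so $\mathbf e$ converges uniformly exponentially to $\mathcal U$.*

*(b) Suppose $k_{\min}>\rho(2r)+\lambda_V$. Then $\mathcal U\subset\mathcal S\subset\mathcal D$, and the conclusions of (a) hold for every $\mathbf e_0\in\mathcal S$. The convergence is semi-global: given a bounded set of initial errors, for all sufficiently large $k_1$ this gain condition holds and $\mathcal S$ contains the set.*

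Part (b) is [1, Theorem 1].

*Proof.* (a) The gain condition says that $r\le\chi$. Let $\pi$ be the nearest-point projection onto $\mathcal D$, so that $\|\pi(\mathbf z)\|=\min\{\|\mathbf z\|,\chi\}$, and consider

$$
\dot{\mathbf z}=-k_1\mathcal H\mathbf z+w(\pi(\mathbf z),t),\qquad \mathbf z(t_0)=\mathbf e_0.\tag{8}
$$

The derivative $\partial w/\partial\mathbf e$ is bounded on each compact convex set $\mathcal D\times[t_0,T]$, and $\pi$ is $1$-Lipschitz. The right side of (8) is therefore Lipschitz in $\mathbf z$ on each strip, and (8) has a solution on $[t_0,\infty)$.

By (6), $\|w(\pi(\mathbf z),t)\|\le\rho(\chi)\|\mathbf z\|+c$ for every $\mathbf z$. Thus, for all $t\ge t_0$,

$$
\begin{aligned}
\mathbf z^\top\dot{\mathbf z}
&\le-2k_{\min}\|\mathbf z\|^2+(k_{\min}-\lambda_V)\|\mathbf z\|^2+c\|\mathbf z\|\\
&\le-\lambda_V\bigl(\|\mathbf z\|^2-r^2\bigr),
\end{aligned}\tag{9}
$$

because $cs-k_{\min}s^2\le c^2/(4k_{\min})=\lambda_Vr^2$ for every real $s$. Hence $\mathrm e^{2\lambda_Vt}(\|\mathbf z(t)\|^2-r^2)$ is nonincreasing. With $\theta\triangleq\mathrm e^{-2\lambda_V(t-t_0)}\in(0,1]$, this gives

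$$
\|\mathbf z(t)\|^2\le\theta\|\mathbf e_0\|^2+(1-\theta)r^2\le\chi^2.\tag{10}
$$

So $\pi(\mathbf z(t))=\mathbf z(t)$ for all $t$, and $\mathbf z$ solves (4) on $[t_0,\infty)$. It is the only solution, since $w$ is Lipschitz in $\mathbf e$ on compact sets. The first inequality in (10) is (7). It implies $\|\mathbf e(t)\|\le\sqrt\theta\,\|\mathbf e_0\|+r$, which is the distance bound.

(b) This gain condition says that $2r<\chi$. Hence $r<\chi-r<\chi$, which gives the inclusions, and (a) applies. Finally, $c$ and $\rho$ do not depend on $k_1$, so $r\to0$ and $\chi\to\infty$ as $k_1\to\infty$. ∎

**Remark 1.** The solution of (8) exists for all time before any estimate is made, and (9) holds wherever that solution goes. One Lipschitz check therefore replaces the maximal interval, the exit time, the strict interior bound, the contradiction, and the continuation theorem. In [1], the strict interior bound is obtained by replacing both weights $\theta$ and $1-\theta$ by $1$. That step is the origin of the margin $r$ between $\mathcal S$ and $\mathcal D$ and of the factor $2$ in the gain condition.

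**Remark 2.** The proof does not use Assumption 5 or the bounds in $t$ from Assumptions 2 and 4. The same constants serve all initial times and target trajectories for which $\rho$, $\overline f$, and the $\overline\omega_i$ are valid.

## VI. Examples

This section concerns the scope of the theorem and is not needed for its proof.

If $\|\partial f_q/\partial\mathbf q\|\le\ell$ everywhere, then $\rho(s)=\ell+s$ is a drift bound. If $f_q$ is independent of time and $\mathbf p$ is bounded, the construction in [8, Lemma 5] provides one. In [1], the existence of $\rho$ is attributed to Assumption 1 alone, and the first example shows that this does not suffice.

Both examples have one scalar agent joined to one scalar target, identity restriction maps, and zero disturbances. Thus $\mathcal H=B=1$.

**Example 1** (The drift bound is a hypothesis). Let $g=1$, and let both drifts equal $f(x,t)=tx$. Assumptions 1–7 hold with $f_B=0$. The error obeys $\dot{\mathbf e}=(t-k_1)\mathbf e$, so it is unbounded for every gain and every $\mathbf e_0\ne0$. No function $\rho$ satisfies (5) here, and Assumptions 1–7 alone do not imply tracking. Requiring $\rho$ does not narrow [1, Theorem 1], whose gain condition and sets $\mathcal S$ and $\mathcal D$ are undefined without it.

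The proof in [1] ends with a further assertion, not part of the theorem's statement, that the control input is bounded. Under the hypotheses of Theorem 1(a), the controller (3) satisfies

$$
\|u_i(t)\|\le k_1\lambda_{\max}\{\mathcal H\}\,\chi\,\|g_i^+(q_i(t),t)\|.
$$

The assertion therefore holds whenever each $g_i^+$ is bounded along the trajectory. It can fail otherwise.

**Example 2** (The input can be unbounded). Let the agent drift be $0$, the target drift be $1$, and $g(q)=1/(1+q^2)$. Assumptions 1–7 hold, and $\rho(s)=s$ is a drift bound. Here $\dot{\mathbf e}=1-k_1\mathbf e$, so $\mathbf e\to1/k_1$ and $q\to\infty$. Consequently $u=k_1(1+q^2)\mathbf e\to\infty$.

## VII. Conclusion

Given the drift bound in which it is stated, the tracking theorem of [1] follows from one global inequality for a truncated error system. The resulting bound on the squared error is a convex combination of two numbers not exceeding $\chi^2$, so it also shows that the truncated and original solutions coincide. This yields the original estimate and completeness on all of $\mathcal D$ whenever $k_{\min}\ge\rho(\sqrt{\mu/\lambda_V})+\lambda_V$.
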